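# THE COST OF GUILLOTINE CUTTING IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Gilmore and Gomory defined two knapsack functions for rectangular stock and an unlimited supply of pieces of fixed orientation. The first, $G$, is the best value of any packing. The second, $F$, is the best value obtainable by guillotine cuts. Let $\gamma_d$ be the supremum of $G/F$ in $d$ dimensions. The harmonic method gives $\gamma_d\le T^{d-1}$, where $T=1.691\ldots$, and the same base $T$ appears in the best known guarantees for $d$-dimensional bin packing. We lower this base by proving

$$(4/3)^{\lfloor d/2\rfloor}\le\gamma_d\le\min\{(5/3)^{d-1},\ 1.59^{d}\}.$$

For each fixed $d$ we obtain a polynomial-time bin packing algorithm that uses only guillotine patterns and has asymptotic ratio at most $1.59^d$ against the unrestricted optimum. This improves Caprara's ratio $T^{d-1}$ for $d\ge9$, by a factor exponential in $d$. We also obtain an on-line algorithm with asymptotic ratio at most $(5/3)^d+\varepsilon$.

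---

GUILLOTINE cutting divides a block by a plane perpendicular to one of its axes and then treats each part in the same way. Suppose we are given finitely many types of $d$-dimensional boxes, each with a nonnegative value. Let $G(x)$ be the greatest value of copies of these boxes that can be packed, without rotation, into a block with sides $x=(x_1,\dots,x_d)$. Let $F(x)$ be the greatest value when the boxes must be separable by guillotine cuts.

Gilmore and Gomory introduced both functions in reference 9. They characterized $F$ by its divide-in-two inequalities and computed it by dynamic programming, and they set $G$ aside as difficult. We ask how much is lost by computing $F$ in place of $G$. After scaling the axes, the stock is the unit cube $\mathbf 1=(1,\dots,1)$. We define

$$\gamma_d=\sup G(\mathbf 1)/F(\mathbf 1),$$

the supremum being over all lists of boxes and values with $F(\mathbf 1)>0$.

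The question is closely tied to the cutting stock, or bin packing, problem. There a given list of boxes must be packed into as few unit cubes as possible. We write OPT for the least number when all packings are allowed. An algorithm has asymptotic ratio at most $R$ if it always uses at most $R\cdot\mathrm{OPT}+o(\mathrm{OPT})$ cubes.

For general $d$, earlier results rest on the harmonic method of Lee and Lee (reference 13) and on its constant $T=1+\frac12+\frac16+\frac1{42}+\cdots$. Csirik and van Vliet obtained on-line ratios arbitrarily close to $T^d$ in reference 4. Epstein and van Stee showed in reference 5 that $T^d$ is the best possible with a bounded number of open bins. Caprara obtained ratios arbitrarily close to $T^{d-1}$ off-line in reference 3, and Sharma extended this to rotations in reference 15. Caprara's patterns are guillotine patterns, so $\gamma_d\le T^{d-1}$.

Better ratios are known in small dimensions. Off-line they are about $1.405$ for $d=2$ and $2.54$ for $d=3$ (references 1 and 11), with patterns that need not be guillotine. On-line the ratio $2.5545$ is known for $d=2$ (reference 10). To our knowledge, the base $T$ had not been lowered, either for $\gamma_d$ or for the two algorithmic problems.

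In the plane the cost of guillotine cutting is at least $4/3$ and is conjectured to equal $4/3$; see references 2 and 12. It matters that the boxes may be rearranged. If rectangles must stay where they lie, no constant fraction of them can always be cut out (reference 7).

The harmonic method compares each side of a box with the full side of the stock. We also compare it with two shorter lengths, which we call shelves. Our main device is to estimate a weighted sum of *fourth powers* of $F$ over a packing. A shelf of low value is then very cheap, and at each step of an induction on $d$ we can examine $F$ and choose the shelves accordingly. Hölder's inequality recovers the sum of first powers at the end.

Section 1 expresses $\gamma_d$ through the divide-in-two inequalities and proves the lower bound. Section 2 obtains $(5/3)^{d-1}$ with fixed shelves. Section 3 proves a one-dimensional inequality for fourth powers, from which Section 4 derives the bound $1.59^d$. Sections 5 and 6 give the algorithms.

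Throughout, lengths are real numbers in $(0,1]$, and they are rational when running times are discussed. A box is identified with its vector of sides. A length is *long* if it exceeds $1/2$, *medium* if it lies in $(1/3,1/2]$, and *short* otherwise. We put

$$H(h)=1/\lfloor 1/h\rfloor,\qquad n(y,w)=\prod_{j=1}^d\lfloor y_j/w_j\rfloor .$$

Thus $n(y,w)$ copies of the box $w$ fit as a grid in the box $y$.

## 1. THEORETICAL FOUNDATIONS

Call a function $F:(0,1]^d\to[0,\infty)$ *superadditive* if, in each variable separately, it is nondecreasing and satisfies the divide-in-two inequality

$$F(\dots,h+h',\dots)\ge F(\dots,h,\dots)+F(\dots,h',\dots)\qquad(h+h'\le1).\tag{1}$$

Every guillotine knapsack function is superadditive. Applying (1) along each axis gives

$$n(y,w)\,F(w)\le F(y).\tag{2}$$

For any nonnegative function $\psi$ of boxes, let $\|\psi\|$ be the supremum of $\sum_i\psi(w^i)$ over all finite families $w^1,w^2,\dots$ that can be packed in the unit cube. Clearly $\|\psi+\psi'\|\le\|\psi\|+\|\psi'\|$. In dimension zero, $\psi$ is a number and we set $\|\psi\|=\psi$.

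THEOREM 1. *The number $\gamma_d$ is the supremum of $\|F\|/F(\mathbf 1)$ over all superadditive $F$ with $F(\mathbf 1)>0$.*

If $F$ is the guillotine knapsack function of a list, each box $w$ of the list has value at most $F(w)$. Hence $G(\mathbf 1)\le\|F\|$. Conversely, take a superadditive $F$ and a packing $w^1,w^2,\dots$, and give $w^i$ the value $F(w^i)$. By induction on the number of cuts, as in Theorem 1 of reference 9, no guillotine pattern in a block $x$ is worth more than $F(x)$. This list therefore has ratio at least $\sum_iF(w^i)/F(\mathbf 1)$, which proves the theorem.

The next theorem is a form of the product rule of Fekete and Schepers (reference 6), which is also used in reference 3. We include its proof.

THEOREM 2. *Let $\varphi$ be a nonnegative function of one length, and $\psi$ a nonnegative function of $(d-1)$-dimensional boxes, both of finite norm. Then the function $(h,w)\mapsto\varphi(h)\psi(w)$ has norm at most $\|\varphi\|\,\|\psi\|$.*

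Let $\Phi(x)$ be the supremum of $\sum_k\varphi(h_k)$ subject to $\sum_k h_k\le x$. Then $\Phi(1)=\|\varphi\|$, and $\Phi(b)-\Phi(a)\ge\varphi(b-a)$ for $a<b$. Take a packing in which the box $(h_i,w^i)$ occupies $[a_i,b_i]$ on the first axis, and put $I_i=[\Phi(a_i),\Phi(b_i))$.

If $I_i$ and $I_k$ meet, then boxes $i$ and $k$ are not separated along the first axis. So for each $t$, the projections $w^i$ of the boxes with $t\in I_i$ form a packing. Consequently

$$\sum_i\varphi(h_i)\psi(w^i)\le\int_0^{\|\varphi\|}\sum_{i:\,t\in I_i}\psi(w^i)\,dt\le\|\varphi\|\,\|\psi\|,$$

as required.

We shall twice use a function of the kind familiar from the analysis of First Fit (reference 8). For $s,e\ge0$ and $b\ge3e$, let

$$U_{s,b,e}(h)=sh+\begin{cases}b,&1/2<h\le1,\\ 2e,&1/3<h\le1/2,\\ e,&1/6<h\le1/3,\\ 0,&h\le1/6.\end{cases}$$

A length $h\le1/2$ that receives the bonus $je$ exceeds $j/6$. Such lengths therefore collect at most $2e$ beside a long length, and at most $5e\le b+2e$ otherwise. Hence

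$$\|U_{s,b,e}\|\le s+b+2e.\tag{3}$$

It follows easily from Theorem 1 that $\gamma_d$ grows exponentially.

THEOREM 3. *We have $\gamma_{d+d'}\ge\gamma_d\gamma_{d'}$ and $\gamma_d\ge(4/3)^{\lfloor d/2\rfloor}$.*

If $F_1$ and $F_2$ are superadditive, so is $F_1(w)F_2(w')$. The Cartesian product of two packings is a packing, so the first assertion follows from Theorem 1.

It remains to recall why $\gamma_2\ge4/3$. Give the rectangles $3\times2$ and $2\times3$ the value 1. Four of them fit around the central cell of a $5\times5$ square. In a guillotine pattern, consider the first cut with rectangles on both sides. Each side has width at least 2. The narrower side has width at most $5/2$ and holds only one rectangle. The wider side has area at most 15 and holds at most two. So a guillotine pattern is worth at most 3, and the theorem follows.

## 2. A BOUND FROM FIXED SHELVES

THEOREM 4. *For every $d\ge1$, $\gamma_d\le(5/3)^{d-1}$.*

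We use shelves of lengths $1$, $3/5$ and $2/5$, and divide each length among them in fixed proportions. This kind of division comes from the Refined Harmonic algorithm of reference 13, and it is used in the plane in references 10 and 14. Here we bound the load of each shelf separately, which allows the estimate to be repeated along every axis.

Define three functions as follows.

- $\varphi_{3/5}$ equals $1/9$ on $(1/2,3/5]$ and is zero elsewhere.
- $\varphi_{2/5}$ equals $1/18$ on $(1/3,2/5]$ and is zero elsewhere.
- $\varphi_1$ equals $8/9$ on $(1/2,3/5]$, equals $17/36$ on $(1/3,2/5]$, and equals $H$ elsewhere.

Then, for every $h$,

$$\sum_y\varphi_y(h)\lfloor y/h\rfloor=1.\tag{4}$$

The difference $\varphi_1(h)-7h/6$ is at most $11/36$ for long $h$ and at most $1/12$ for medium $h$. It is at most $1/24$ on $(1/6,1/3]$ and at most 0 on $(0,1/6]$. By (3), therefore,

$$\|\varphi_1\|\le\tfrac76+\tfrac{11}{36}+\tfrac1{12}=\tfrac{14}9,\qquad\|\varphi_{3/5}\|=\|\varphi_{2/5}\|=\tfrac19.\tag{5}$$

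We prove $\|F\|\le(5/3)^{d-1}F(\mathbf 1)$ for superadditive $F$ by induction on $d$. For $d=1$ it follows from (1). For $d>1$, (2) and (4) give

$$F(h,w)\le\sum_y\varphi_y(h)F(y,w).$$

Each $F(y,\cdot)$ is superadditive. Writing $g(y)=F(y,1,\dots,1)$, we obtain from Theorem 2

$$\|F\|\le(5/3)^{d-2}\left[\tfrac{14}9g(1)+\tfrac19g(\tfrac35)+\tfrac19g(\tfrac25)\right]\le(5/3)^{d-1}g(1).$$

Theorem 1 completes the proof.

## 3. A ONE-DIMENSIONAL INEQUALITY FOR FOURTH POWERS

The shelves will now depend on $g$. Put $\delta=1/2000$, and let $Y$ consist of 1 together with the multiples of $\delta$ in $[3/8,5/8]$. Let $U=U_{5/4,\,3/8,\,1/16}$. By (3),

$$\|U\|\le7/4.\tag{6}$$

THEOREM 5. *Let $g$ be a nonnegative function on $Y$ such that $2g(3/8)\le g(1)$, and $g(y)+g(1-y)\le g(1)$ for $y\ne1$. Then there are nonnegative functions $\varphi_y$, $y\in Y$, of finite norm such that*

$$\sum_y\varphi_y(h)\lfloor y/h\rfloor^4\ge U(h)^{-3}\qquad(0<h\le1),\tag{7}$$

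$$\sum_y\|\varphi_y\|\,g(y)^4\le1.192\,g(1)^4.\tag{8}$$

If $g(1)=0$, then $g$ vanishes and any solution of (7) constructed below will serve. We therefore assume $g(1)=1$. We first construct a family of solutions of (7), and then choose a member that satisfies (8).

Put $\omega(h)=H(h)^4U(h)^{-3}$. Condition (7) says that

$$\varphi_1(h)+\sum_{y\ne1}\varphi_y(h)\left(\frac{\lfloor y/h\rfloor}{\lfloor1/h\rfloor}\right)^4\ge\omega(h).\tag{9}$$

On long and medium lengths respectively, $\omega$ is given by the decreasing functions

$$A(h)=\frac{512}{(10h+3)^3},\qquad B(h)=\frac{32}{(10h+1)^3}.$$

We have $A(1/2)=1$, and $|A'|\le15/4$ on $[1/2,1]$.

For $k\ge3$, the quotient $\omega(h)/h$ decreases on $(1/(k+1),1/k]$. Its supremum there is $\rho_k$, where

$$\rho_3=\tfrac{2048}{2187},\qquad\rho_4=0.64,\qquad\rho_5=\tfrac6{625}\left(\tfrac{48}{13}\right)^3<0.4833,$$

$$\rho_k=\tfrac{64}{125}\left(1+\tfrac1k\right)^4\quad(k\ge6).$$

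In particular $\rho_7<0.8735$, and $\rho_k<0.95$ for every $k\ge3$.

Put $\sigma(r)=B(r)/r$. As $r$ runs from $3/8$ to $0.47$, this decreases from $0.7962\ldots$ to $0.3676\ldots$. Our family has three parameters:

$$r\in Y\cap[3/8,\,0.47],\qquad r'\in\{r,\ r+\delta\},\qquad\sigma\in[\sigma(r),\,0.95].$$

From them we form

$$c=\sigma r+A(1-r),\qquad\tau=1+\sigma/2-c,\qquad K=131(0.95-\sigma)+5/2.\tag{10}$$

Here $\tau\ge0$, because $r\le1/2$ and $A(1-r)\le1$. Also $c\ge\sigma$, because $A(1-r)\ge A(5/8)>0.64>\sigma(1-r)$. Let $\chi$ denote the indicator of a condition, and define

$$\begin{aligned}\varphi_1(h)&=\sigma h+(c-\sigma+5\delta)\,\chi(h>1/2),\\ \varphi_{1-r'}(h)&=\tau\,\chi(h>1/2),\\ \varphi_r(h)&=131(0.95-\sigma)h+\tfrac54\,\chi(h>1/3).\end{aligned}$$

All other $\varphi_y$ are zero. A unit length contains at most one length above $1/2$ and at most two above $1/3$. Hence

$$\|\varphi_1\|\le c+5\delta,\qquad\|\varphi_{1-r'}\|\le\tau,\qquad\|\varphi_r\|\le K.\tag{11}$$

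We verify (9) on five ranges of $h$.

(a) Let $h>1-r'$. Then

$$\varphi_1(h)\ge c+5\delta-\sigma r'\ge A(1-r)+4\delta\ge A(1-r')\ge A(h).$$

(b) Let $1/2<h\le1-r'$. The left side of (9) is at least $c-\sigma/2+\tau=1\ge A(h)$.

(c) Let $r<h\le1/2$. Then $\varphi_1(h)\ge\sigma r\ge B(r)\ge B(h)$.

(d) Let $1/3<h\le r$. The left side of (9) is at least

$$\sigma h+\varphi_r(h)/16\ge0.95h+5/64>0.394>B(1/3)\ge B(h).$$

(e) Let $1/(k+1)<h\le1/k$ with $k\ge3$. Then $\lfloor r/h\rfloor\ge n_k$, where $n_k=\lfloor3k/8\rfloor$. It is therefore enough that

$$\sigma+131(0.95-\sigma)(n_k/k)^4\ge\rho_k .$$

This inequality is linear in $\sigma$ and holds at $\sigma=0.95$. It remains to check it at $\sigma=0.36$, where the left side is $0.36+77.29\,(n_k/k)^4$.

If $n_k/k\ge3/10$, the left side exceeds $0.98$. This covers $k=3,6,8,9,10,11$ by inspection, and it covers $k\ge12$ because $n_k\ge(3k-7)/8$. For $k=4,5,7$ the left side exceeds $0.66$, $0.4836$ and $0.875$ respectively. These numbers exceed $\rho_4$, $\rho_5$ and $\rho_7$.

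Thus every member of the family satisfies (7), and we turn to (8). Suppose that a number $a$ satisfies

$$g(r)\le a,\qquad g(1-r')\le1-a.\tag{12}$$

By (11), the left side of (8) is then at most $D+5\delta$, where

$$D=c+\tau(1-a)^4+Ka^4.$$

For fixed $r$ and $\sigma$, this is convex in $a$. Table I gives six values of $D$, computed from (10).

**TABLE I** (computed entries are rounded upward)

| $r$ | $\sigma$ | $c$ | $\tau$ | $K$ | $a$ | $D$ |
|---|---|---|---|---|---|---|
| 0.47 | $\sigma(r)$ | 1.0683 | 0.1156 | 78.79 | 0 | 1.1839 |
| 0.47 | $\sigma(r)$ | 1.0683 | 0.1156 | 78.79 | 1/6 | 1.1848 |
| 3/8 | $\sigma(r)$ | 0.9455 | 0.4527 | 22.65 | 1/6 | 1.1813 |
| 3/8 | $\sigma(r)$ | 0.9455 | 0.4527 | 22.65 | 1/4 | 1.1772 |
| 3/8 | 0.95 | 1.0032 | 0.4719 | 2.5 | 1/4 | 1.1623 |
| 3/8 | 0.95 | 1.0032 | 0.4719 | 2.5 | 1/2 | 1.1890 |

We show that the parameters can always be chosen so that (12) holds and $D\le1.189$.

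Suppose first that $g(0.47)\le1/6$. Take $r=r'=0.47$, $\sigma=\sigma(r)$ and $a=g(r)$. The first two rows of the table and convexity in $a$ give the claim.

Suppose next that $g(3/8)\ge1/6$. Take $r=r'=3/8$ and $a=g(r)$, so that $1/6\le a\le1/2$. If $a\le1/4$, take $\sigma=\sigma(r)$ and use the middle two rows. Otherwise take $\sigma=0.95$ and use the last two rows.

In the remaining case $g(3/8)<1/6<g(0.47)$. There are then consecutive points $r<r'$ of $Y\cap[3/8,0.47]$ with $g(r)\le1/6<g(r')$. So (12) holds with $a=1/6$. Take $\sigma=\sigma(r)$, and put $p=(5/6)^4$ and $q=(1/6)^4$. As a function of $r$,

$$D=(1-p)\,[B(r)+A(1-r)]+(p/2-131q)\,\sigma(r)+\text{constant}.$$

Both coefficients are positive, since $p=625q$. The functions $B(r)$, $A(1-r)$ and $\sigma(r)$ have convex logarithms and so are convex. Hence $D$ is greatest at an end of $[3/8,0.47]$, and the second and third rows give the claim.

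In every case $D+5\delta\le1.1915$, and Theorem 5 is proved.

## 4. COMPARISON OF THE TWO KNAPSACK FUNCTIONS

For a superadditive $F$, define

$$\hat F(w)=\min\{F(y)/n(y,w):\ y\in Y^d,\ n(y,w)\ge1\}.$$

By (2), $F\le\hat F$. We prove the main bound for $\hat F$, because this function depends on only finitely many values of $F$. That fact will give the algorithm of Section 5. Put

$$\lambda=\left[1.192\cdot(7/4)^3\right]^{1/4}.$$

Since $\lambda^4=6.388375$ and $1.59^4>6.391$, we have $\lambda<1.59$.

THEOREM 6. *Every superadditive function $F$ of $d$ variables satisfies $\|\hat F\|\le\lambda^dF(\mathbf 1)$. Consequently $\gamma_d<1.59^d$ for all $d\ge1$.*

Let $V(w)=\prod_jU(w_j)$, in any dimension. We first show by induction on $d$ that

$$\|\hat F^4V^{-3}\|\le1.192^d\,F(\mathbf 1)^4.\tag{13}$$

For $d=0$ there is nothing to prove. For $d\ge1$, put $F_y=F(y,\cdot)$ and $g(y)=F(y,1,\dots,1)$. Each $F_y$ is superadditive, and $g$ satisfies the hypotheses of Theorem 5. Let $\varphi_y$ be the functions supplied by that theorem.

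The definition of $\hat F$ gives $\lfloor y/h\rfloor\,\hat F(h,w)\le\widehat{F_y}(w)$ for each $y\in Y$. Multiplying (7) by $\hat F(h,w)^4V(w)^{-3}$, we therefore obtain

$$\frac{\hat F(h,w)^4}{U(h)^3V(w)^3}\le\sum_{y\in Y}\varphi_y(h)\,\frac{\widehat{F_y}(w)^4}{V(w)^3}.$$

By Theorem 2 and the induction hypothesis, the right side has norm at most

$$1.192^{d-1}\sum_y\|\varphi_y\|\,g(y)^4.$$

Now (8) gives (13). Different functions $F_y$ may call for different shelves along the next axis. This does no harm, because $V$ is the same for all of them.

Theorem 2 and (6) also give $\|V\|\le(7/4)^d$. For any packing $w^1,w^2,\dots$, Hölder's inequality now yields

$$\sum_i\hat F(w^i)\le\left(\sum_i\frac{\hat F(w^i)^4}{V(w^i)^3}\right)^{1/4}\left(\sum_iV(w^i)\right)^{3/4}\le\lambda^dF(\mathbf 1).$$

The assertion about $\gamma_d$ follows from Theorem 1.

## 5. COMPUTATION OF CUTTING PLANS

We now pack a list $w^1,\dots,w^N$ into unit cubes. From here on, a *shelf* is a block whose vector of sides is some $y\in Y^d$. We cut the cubes into shelves, and the shelves into boxes. The second step uses the technique of references 4 and 5, in the following form.

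THEOREM 7. *Fix $d$, $\varepsilon>0$ and $y\in Y^d$. There is a polynomial-time on-line procedure that packs boxes $w^i$ with $n(y,w^i)\ge1$, in guillotine patterns, into at most*

$$(1+\varepsilon)\sum_i1/n(y,w^i)+C$$

*shelves of size $y$. The constant $C$ depends only on $d$ and $\varepsilon$.*

Consider first boxes whose sides all have the form $2^{-e}$, with $e\ge0$ an integer. We claim that such boxes, of total volume $v$, can be packed on-line in guillotine patterns into at most $v+2^d-1$ unit cubes.

For $d=1$, take the shortest free interval that is long enough, or a new unit interval if there is none. Halve it repeatedly until one part has the required length. The free intervals always have distinct lengths of the form $2^{-e}$ with $e\ge1$, so their total length is less than 1.

For $d>1$, run a separate copy of the $(d-1)$-dimensional procedure for each value $2^{-e}$ of the last side. Each cube that this copy requests is a slab of thickness $2^{-e}$. The slabs have total thickness at most $v+2(2^{d-1}-1)$. Packing them by the one-dimensional procedure proves the claim.

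For general boxes, choose an integer $t$ with $(1+2^{-t})^d\le1+\varepsilon$. Round each $k_j=\lfloor y_j/w_j\rfloor$ down to its $t+1$ leading binary digits. This gives an integer $k'_j=q_j2^{e_j}$ with $q_j<2^{t+1}$ and $k_j\le(1+2^{-t})k'_j$. Enlarge the side $w_j$ to $y_j/k'_j$.

Boxes with the same vector $(q_1,\dots,q_d)$ are placed in shelves divided into $q_1\times\cdots\times q_d$ equal cells. Relative to a cell their sides are $2^{-e_j}$, so the claim applies. These boxes use at most $2^d$ more shelves than the sum of their numbers $1/(k'_1\cdots k'_d)$. The number of vectors $(q_1,\dots,q_d)$ is bounded, and the theorem follows.

A *shelf pattern* $P$ is a guillotine packing of shelves into the unit cube, recorded by the numbers $P_y$ of shelves of each size. Every side of a shelf exceeds $1/3$. For fixed $d$ there is therefore a fixed finite list of shelf patterns.

**Algorithm A (Shelves by Linear Programming)**

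I. Find a basic optimal solution of the following program. The variable $x_{iy}$ is present only when $n(y,w^i)\ge1$.

$$\begin{aligned}\text{Minimize }&\textstyle\sum_Pz_P\\ \text{subject to }&\textstyle\sum_yx_{iy}=1&&(i=1,\dots,N),\\ &\textstyle\sum_ix_{iy}/n(y,w^i)\le\sum_PP_yz_P&&(y\in Y^d),\\ &x\ge0,\quad z\ge0.\end{aligned}$$

II. Give a separate cube to every box $i$ with more than one positive $x_{iy}$.

III. For each $y$, pack the boxes with $x_{iy}=1$ into shelves of size $y$ by Theorem 7.

IV. Cut $\lceil(1+\varepsilon)z_P\rceil$ cubes according to each pattern $P$, and use these to supply the shelves of step III. Give a separate cube to each shelf still needed.

THEOREM 8. *Fix $d$, and choose $\varepsilon>0$ with $(1+\varepsilon)\lambda^d\le1.59^d$. Then Algorithm A runs in polynomial time and produces guillotine patterns. It uses at most $1.59^d\,\mathrm{OPT}+C_d$ cubes, where $C_d$ depends only on $d$.*

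The first two assertions are clear from the construction. By linear programming duality, the optimum in step I equals

$$\sum_i\min_y\pi_y/n(y,w^i)$$

for some prices $\pi_y\ge0$ that satisfy $\sum_yP_y\pi_y\le1$ for every shelf pattern $P$. Let $F$ be the guillotine knapsack function of the shelves, with the prices $\pi_y$ as values. Then $F(y)\ge\pi_y$ and $F(\mathbf 1)\le1$. The optimum is therefore at most $\sum_i\hat F(w^i)$. Applying Theorem 6 to each cube of an optimal unrestricted packing, we obtain

$$\sum_Pz_P\le\lambda^d\,\mathrm{OPT}.$$

A basic solution has at most $N+|Y|^d$ positive variables, so step II uses at most $|Y|^d$ cubes. Step III uses at most $(1+\varepsilon)\sum_PP_yz_P+C$ shelves of size $y$. Hence at most $C|Y|^d$ shelves need separate cubes in step IV. Rounding up adds at most one cube for each shelf pattern. This proves the theorem.

The same proof applies when each box may be turned into a prescribed set of axis-parallel orientations. One replaces $n(y,w^i)$ by its maximum over those orientations, and allows OPT the same freedom.

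## 6. ON-LINE COMPUTATION

Algorithm A needs the whole list in advance. The fixed shelves of Section 2 can be used even when each box must be placed as it arrives.

Let $\varphi_1,\varphi_{3/5},\varphi_{2/5}$ be the functions of Section 2. For $y\in\{2/5,3/5,1\}^d$, put

$$p_y(w)=n(y,w)\prod_j\varphi_{y_j}(w_j).$$

By (4), these numbers sum to 1 over $y$.

Divide the boxes into $3^d$ groups, according as each side lies in $(1/3,2/5]$, in $(1/2,3/5]$, or in neither. Within a group each $p_y$ is constant. Call $1/n(\mathbf 1,w)$ the *weight* of $w$. When $p_y(w)>0$, the number $1/n(y,w)$ is $2^m$ times the weight, where $m$ is the number of coordinates of $y$ equal to $2/5$.

For $J\subseteq\{1,\dots,d\}$, a cube of *kind* $J$ is cut at $2/5$ along every axis in $J$. It supplies one shelf of each size $y\in\{2/5,3/5,1\}^d$ with $\{j:y_j\ne1\}=J$.

**Algorithm B (Shelves in Fixed Proportions)**

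I. When a box arrives, choose a size $y$ with $p_y>0$ that has so far received at most the fraction $p_y$ of the weight of the box's group.

II. Pass the box to the procedure of Theorem 7 for that size.

III. When this procedure needs a shelf and no unused one is available, open a new cube of the appropriate kind.

THEOREM 9. *For fixed $d$ and $\varepsilon>0$, Algorithm B uses at most $(1+\varepsilon)(5/3)^d\,\mathrm{OPT}+C'$ cubes, all in guillotine patterns. The constant $C'$ depends only on $d$ and $\varepsilon$.*

The choice in step I is always possible, because the $p_y$ sum to 1. Each weight is at most 1, so no size ever exceeds its share of a group by more than 1. Therefore

$$\sum_{i\text{ sent to }y}\frac1{n(y,w^i)}\le\sum_i\prod_j\varphi_{y_j}(w^i_j)+6^d\le\mathrm{OPT}\prod_j\|\varphi_{y_j}\|+6^d,$$

where the last step uses Theorem 2.

The number of cubes of kind $J$ is the largest number of shelves requested of any one size that this kind supplies. By (5) and Theorem 7, it is at most

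$$(1+\varepsilon)(1/9)^{|J|}(14/9)^{d-|J|}\,\mathrm{OPT}$$

plus a constant. Summing over $J$ proves the theorem.

The number of partly filled cubes is not bounded, so there is no conflict with the lower bound of reference 5.

## 7. CONCLUSIONS

By Theorem 3 and Fekete's lemma, the cost of guillotine cutting has a definite rate of growth. Theorems 3 and 6 give

$$2/\sqrt3\le\lim_{d\to\infty}\gamma_d^{1/d}<1.59.$$

This rate is therefore smaller than the harmonic constant. Theorems 8 and 9 show that the harmonic constant is also not the best base for bin packing, either off-line or on-line. For all of these upper bounds, the only properties of $F$ that were needed are monotonicity and the divide-in-two inequalities.

We have not determined the rate, and there is no reason to think that $1.59$ is the limit of the method. The conjectured value $4/3$ in the plane is not settled here. Theorem 8 does not improve the known off-line ratios for $d\le8$, and the additive constants in both algorithms are too large for practical use.
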